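# Quantization Turns Saddles into Traps: Dimensional Collapse in Nonlinear VQ-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained VQ-VAEs use only a few latent dimensions, and a larger codebook does not bring the others back. The existing explanation replaces the codebook by a Gaussian channel and assumes linear networks. We analyze the training algorithm itself: minibatch straight-through SGD, hard nearest-neighbor assignment, and a moving-average codebook with dead-code respawn. The networks may be nonlinear and the data non-Gaussian.

For large batches, large codebooks and small steps, we find the linear equation that governs a latent dimension too weak for the codebook to resolve. It does not involve the codebook size. In an autoencoder, such a dimension grows from the correlation between encoder features and decoder errors. In a VQ-VAE, the decoder receives only the part of this correlation that is predictable from the dimensions already in use. Under an explicit criterion, saddles that the autoencoder leaves exponentially fast become traps, and with weight decay they can hold forever. For linear networks we determine the resulting dimension and loss floor exactly as functions of warm-up length.

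## 1 Introduction

Vector-quantized autoencoders (VQ-VAEs) [1] supply the tokens for many image and audio generators. Their latent spaces have hundreds of dimensions, yet training typically leaves ten or fewer in use [2, 3]. Zhao et al. [3] showed experimentally that this collapse puts a floor under the loss. The floor persists with larger codebooks and with dead-code respawn. It is lowered by *AE warm-up*, an initial phase of training as a plain autoencoder (AE).

They explain these findings with a surrogate, the RD-AE flow. Its networks are linear, its data are Gaussian, and its quantizer is the rate-distortion-optimal channel. For diagonal weights they prove an upper bound on the number of modes that survive a warm-up. Three questions remain. Does an actual codebook cause collapse? What replaces water-filling when the networks are nonlinear? And how can the floor be independent of the codebook size $K$, when the surrogate tends to the plain AE as $K\to\infty$?

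We address these questions without a surrogate. The difficulty is that the codebook evolves randomly and discontinuously, and need not converge. We show that it nevertheless acts on weak latent directions in a simple way. Nearest-neighbor search ignores them, so each codeword stores their average over nearby samples. In effect, the quantizer replaces each weak coordinate by its *conditional expectation given the strong ones*.

**Contributions.**

- (dynamics) We derive the equation of motion of unused latent dimensions, for smooth networks and losses under regularity conditions on the latents (Theorem 1).
- (collapse) We give a criterion under which training stays at a strict saddle of the AE objective, either for a polynomial time or forever, uniformly over all large $K$ (Proposition 1, Theorem 2).
- (warm-up) For linear networks we compute the dimension and loss that follow a warm-up of given length. A cold start gives dimension one when the top mode is dominant (Theorem 3).
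- (escape) Collapse can be unstable for non-Gaussian data. Changing one factor in the decoder gradient can also destabilize it (Section 4).

**Prior work.** The closest result is [3], whose equations for inactive modes are a special case of ours. Delayed quantization also appears in [4, 5], and [6] attributes dead codes to encoder drift.

Several ingredients have earlier analogues. Self-organizing maps ignore directions of small variance [7]. Centroid codebooks of elliptical laws span principal subspaces [8]. Conditional means given a projection are central to sliced inverse regression [9]. The embedding of narrow networks as saddles, and learning by passage from saddle to saddle, are studied in [10, 11, 12]. Gradient noise can make such saddles attractive [13], whereas the effect here persists as that noise vanishes. Our proofs follow the ODE and lock-in method of stochastic approximation [14], and we prove all the estimates we need.

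## 2 Background

**Networks.** The data $x$ have compact support $\mathcal X\subset\mathbb R^d$. The encoder outputs $z=Ah_\theta(x)\in\mathbb R^m$, with features $h_\theta(x)\in\mathbb R^p$. The quantizer returns the nearest codeword $q\in\{c_1,\dots,c_K\}$, with ties going to the smallest index.

The decoder begins with a linear layer $B\in\mathbb R^{p'\times m}$. The rest of the decoder and the loss are written together as $\ell_\theta(x,Bq)$. Both $h$ and $\ell$ are $C^3$ in all arguments. We stack the two layers next to the quantizer as
$$Y=\begin{pmatrix}A^\top\\ B\end{pmatrix}\in\mathbb R^{\bar p\times m},\qquad \bar p=p+p',$$
so that each column of $Y$ is one latent dimension. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm.

**Training.** Step $t$ draws $n$ fresh independent samples, and $\langle\cdot\rangle$ denotes their average. Let $r=-\nabla_y\ell_\theta(x,y)|_{y=Bq}$ be the decoder's error signal. With commitment weight $\beta\ge0$ and weight decay $\gamma\ge0$, the straight-through updates are
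$$
\begin{aligned}
A&\leftarrow A+\alpha_t\big(\langle (B^\top r-\beta(z-q))h^\top\rangle-\gamma A\big),\\
B&\leftarrow B+\alpha_t\big(\langle rq^\top\rangle-\gamma B\big),\\
\theta&\leftarrow\theta+\alpha_t\big\langle(\partial_\theta h)^\top A^\top(B^\top r-\beta(z-q))-\nabla_\theta\ell_\theta(x,Bq)\big\rangle .
\end{aligned}\tag{1}
$$
The steps $\alpha_t$ are deterministic, and $s_t=\sum_{t'<t}\alpha_{t'}$ is the elapsed time.

**Codebook.** We use moving averages [1] with respawn [15]. Fix a decay $\lambda\in(0,1)$ and a threshold $\kappa>1-\lambda$. If code $i$ is selected $n_i$ times, its usage count becomes $N_i'=\lambda N_i+(1-\lambda)n_i$. If $N_i'\ge\kappa$, the code is *live* and moves to
$$c_i'=\frac{\lambda N_ic_i+(1-\lambda)\sum_{z\text{ assigned to }i}z}{N_i'}.\tag{2}$$
The other codes are *dead*. They keep their counts and are overwritten, in order of index, by the latents of the batch, repeated cyclically.

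A *fresh* codebook has all counts zero and is filled in this way from a preliminary batch. The algorithm commutes with orthogonal changes of latent coordinates, which we call rotations.

**Autoencoder saddles.** With $q=z$, the update (1) is SGD on
$$L_m(\theta,Y)=\mathbb E\,\ell_\theta(x,BAh_\theta(x))+\tfrac\gamma2|Y|^2 .$$
Padding a minimizer of $L_k$ with $m-k$ zero columns gives a critical point of $L_m$. If it is a strict saddle, the AE acquires another dimension by leaving it.

## 3 Theory of collapse

Section 3.1 states the assumptions. Section 3.2 gives the dynamics of unused dimensions and the collapse criterion. Section 3.3 follows linear networks all the way from initialization.

### 3.1 Setup

**Used and unused dimensions.** Split the latent coordinates into $k$ used ones and $m-k$ unused ones. Accordingly, write $Y=(Y_\parallel,Y_\perp)$ and $c_i=(c_{i\parallel},c_{i\perp})$. Then $w=(\theta,Y_\parallel)$ is a network of latent width $k$. The *thickness* of the state at step $t$ is
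$$\rho_t=|Y_\perp|+\max_i|c_{i\perp}|.$$

**Regularity.** We assume that, for some $D\ge2$,
$$\mathbb P(|x-x_0|\le\xi)\ge c\,\xi^D\qquad(x_0\in\mathcal X,\ \xi\le1).$$
For a width-$k$ network $w$, let $z_w(x)$ be its latent. Let $\bar h_w(\zeta)$ be a bounded version of $\mathbb E[h_\theta(x)\mid z_w(x)=\zeta]$. We call $w^\circ$ *regular* if the following hold for some $a\in(0,1]$, $\xi_1>0$ and $C$.

- **(R1)** If $|w-w^\circ|\le\xi_1$, then $z_w(x)$ lies in any given slab of width $\xi$ with probability at most $C\xi^a$.
- **(R2)** If $|w-w^\circ|\le\xi\le\xi_1$, then
$$\mathbb E\sup_{|\zeta-z_{w^\circ}(x)|\le\xi}\big|\bar h_w(\zeta)-\bar h_{w^\circ}(z_{w^\circ}(x))\big|\le C\xi^a .$$

The first condition says that the $k$ used dimensions really are used. The second is Hölder continuity on average, and it allows jumps.

**Regime.** Put $\delta=n^{-1/(2D)}$ and $C_1=3+10/a$. Throughout, $n$ is large and
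$$K\ge(1+1/\kappa)\,n,\qquad \sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2\le n^{-2C_1}.\tag{3}$$
Initial codebooks satisfy $\sum_iN_i\le n$ and $|c_i|\le R_0$. Here $R_0$ is any fixed constant that bounds the latents of the networks under consideration. The constants $c,C$ and the lower bound on $n$ never depend on $K$, on the steps, or on the thickness.

### 3.2 Dynamics of the unused dimensions

Evaluate $h$, $z$ and $r$ in the *unquantized* width-$k$ network $w$, and set
$$G=\mathbb E[rh^\top],\qquad \bar G=\mathbb E\big[\mathbb E[r\mid z]\,\mathbb E[h\mid z]^\top\big],\qquad V=\mathbb E\operatorname{Cov}(h\mid z).$$
In the AE, small unused columns obey $\dot Y_\perp=H_{\rm AE}Y_\perp$ to first order. Our first theorem says that quantization replaces $H_{\rm AE}$ by $H$, where
$$
H_{\rm AE}=\begin{pmatrix}0&G^\top\\ G&0\end{pmatrix}-\gamma I,\qquad
H(w)=\begin{pmatrix}-\beta V&G^\top\\ \bar G&0\end{pmatrix}-\gamma I.\tag{4}
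$$
Let $\Phi_s$ denote the gradient flow of $L_k$.

**Theorem 1.** *Let $w^\circ(s)$, $0\le s\le2$, be a trajectory of $\Phi$ whose points are regular with common constants. Let $\Psi'=H(w^\circ(s))\Psi$ with $\Psi(0)=I$. There is $\xi_0>0$ with the following property.*

*Suppose that $|w_0-w^\circ(0)|\le\xi\le\xi_0$ and $\rho_0\le\rho\le n^{-C_1}$, and put $\eta=(\xi+\delta\log n)^a$. Let $s_{t_1}\le2$. With probability at least $1-n^3\sum_{t<t_1}\alpha_t^2$, for all $t\le t_1$,*
$$|w_t-\Phi_{s_t}(w_0)|\le C\delta,\qquad |Y_\perp(t)-\Psi(s_t)Y_\perp(0)|\le C\eta\rho,\qquad\rho_t\le C\rho .$$
*On the same event, $\rho_t\le C|Y_\perp(t)|+C\eta\rho$ whenever $s_t\ge1/2$.*

**Proof sketch.** Each codeword is an average of recent samples. With high probability, deleting the unused coordinates changes no assignment during the codebook's memory span. The averaging weights then depend only on the used coordinates. We may therefore replace each stored feature vector by its conditional mean. The full proof is in Appendices A.1 and A.2.

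The used dimensions thus train like an AE of width $k$, up to an error that vanishes as $n$ grows. The unused dimensions obey a different equation, and that difference does not vanish.

**Collapse mechanism.** Let $w^*=(\theta^*,Y^*)$ be a regular critical point of $L_k$, and put $H=H(w^*)$. The columns of $Y^*$ lie in the kernel of $H$ (Appendix A.3); motion along them only rotates the latent space. Define $\Lambda$ as the largest real part of an eigenvalue of $H$ on the quotient $\mathbb R^{\bar p}/\operatorname{range}Y^*$. This is the growth rate of a new dimension.

Let $\Pi_A$ and $\Pi_B$ project orthogonally onto the complements of $\operatorname{range}A^{*\top}$ and $\operatorname{range}B^*$, and put $g=\|\Pi_BG\Pi_A\|$. Let $\tilde h$ and $\tilde r$ be what remains of $\mathbb E[h\mid z]$ and $\mathbb E[r\mid z]$ after subtracting their best linear approximations in $z$. Write $e_h$ and $e_r$ for their $L^2$ norms.

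**Proposition 1.** *If $k<m$ and $g>\gamma$, the padded point is a strict saddle of $L_m$, with a Hessian eigenvalue at most $-(g-\gamma)$. In all cases, and for every $\beta\ge0$,*
$$\Lambda\le\sqrt{g\,e_h\,e_r}-\gamma.\tag{5}$$

Exponential growth therefore requires *both* regressions to be nonlinear. If the features have a centered elliptical law, then $e_h=0$ whatever the decoder and loss. If the decoder has no systematic error given its input, so that $\mathbb E[r\mid z]=0$, then $e_r=0$ whatever the encoder and data. In either case $\Lambda\le-\gamma$, however much a further dimension would reduce the loss.

**Theorem 2.** *Let $w^*$ be a regular critical point of $L_k$ with positive semidefinite Hessian, where $k\le m$. Put $\Lambda_+=\max(\Lambda,0)$. For every $b>0$ there are $c,C>0$ such that, if*
$$|w_0-w^*|\le n^{-b},\qquad\rho_0\le\rho\le n^{-C_1-1},$$
*then each of the following holds with probability at least $1-1/n$.*

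*(a) For all $t$ with $s_t\le n^c$ and $\rho e^{\Lambda_+s_t}\le n^{-C_1-1}$, we have $|w_t-w^*|\le n^{-c}$ and*
$$|Y_\perp(t)-e^{s_tH}Y_\perp(0)|\le n^{-c}\rho e^{\Lambda_+s_t},\qquad\rho_t\le C(1+s_t)^{\bar p}\rho e^{\Lambda_+s_t}.$$

*(b) Suppose that $\Lambda<0$, and that the kernel of the Hessian is the tangent space to the rotations of $w^*$. Then for **every** $t\ge0$, after a rotation of the latent space,*
$$|w_t-w^*|\le n^{-c},\qquad\rho_t\le C\rho\,e^{\Lambda s_t/2}.$$

**Proof sketch.** We iterate Theorem 1 over unit time intervals. For (b) we realign the latent coordinates after each interval, which removes the neutral directions. The failure probabilities are summable by (3). The full proof is in Appendix A.4.

**Loss plateau.** Suppose that $w^*$ is nondegenerate as in (b), and that
$$\sqrt{g\,e_he_r}<\gamma<g .$$
Then $w^*$ is unstable for the AE, while the VQ-VAE stays near it forever and its latents converge to a $k$-dimensional subspace. At any given step, the quantization error is $O(\delta)$ with high probability. The loss is then that of the *unquantized* width-$k$ network, up to $O(n^{-c})$, for every $K$ in (3).

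Without weight decay, if $e_he_r=0$, part (a) gives the same plateau for time $n^c$.

### 3.3 Effect of AE warm-up

Now take $h(x)=x$, $\ell(x,y)=\frac12|x-y|^2$ and $m=d\ge2$. Let $x$ have a Lipschitz, strictly positive density on a convex body, invariant under sign changes of the coordinates. Truncated Gaussians and uniform laws on boxes are examples. Let the covariance be $\Sigma=\operatorname{diag}(\sigma_j^2)$ with $\sigma_1^2>\dots>\sigma_d^2>\gamma$, and put $\mu_j=\sigma_j^2-\gamma$.

As in [3], the warm-up is the AE gradient flow from $A=B=\varepsilon I$. Run it for time $T_{\rm wu}=\tau\log(1/\varepsilon)$, where $\tau\ge0$ and $\tau\mu_j\ne1$ for all $j$. Then run (1) and (2) from a fresh codebook, with
$$n=\lceil\varepsilon^{-\nu}\rceil,\qquad\alpha_t=\varepsilon(1+\varepsilon t)^{-2/3}.$$
For the cold start $\tau=0$, and only then, we assume that the top mode is dominant:
$$(1+\beta)\,\sigma_2R<\sigma_1^2,\qquad R=\max_{\mathcal X}|(x_2,\dots,x_d)|.\tag{6}$$

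**Theorem 3.** *Let*
$$k=\max\big\{1,\ \#\{j:\tau\mu_j>1\}\big\}.$$
*For every sufficiently small $\nu>0$ there are $c,C>0$ such that the following holds with probability tending to one as $\varepsilon\to0$, uniformly in $K\ge(1+1/\kappa)n$.*

*At every step with $C\log(1/\varepsilon)\le s_t\le\varepsilon^{-c}$, the encoder has $k$ singular values bounded away from zero, and its other singular values are $O(\varepsilon^c)$. At the same steps,*
$$\mathbb E_x|x-Bq(x)|^2=\sum_{j>k}\sigma_j^2+\sum_{j\le k}\frac{\gamma^2}{\sigma_j^2}+O(\varepsilon^c).\tag{7}$$
*If $\gamma>0$, the statement about singular values also holds at all later steps, and the error at those steps is at least $\sum_{j>k}\sigma_j^2-O(\varepsilon^c)$.*

**Proof sketch.** If $\tau\mu_1>1$, the warm-up ends where Theorem 2 applies. Otherwise we show that the top mode is still learned, and that it saturates while the remaining thickness is a power of $\varepsilon$. The full proof is in Appendices A.5 and A.6.

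The plain AE learns all $d$ modes in time $O(\log(1/\varepsilon))$. So even without weight decay, quantizing too early turns a logarithmic learning time into at least a power of $1/\varepsilon$. The sharp warm-up length for keeping mode $j\ge2$ is $\log(1/\varepsilon)/\mu_j$.

## 4 Escaping dimensional collapse

When $\Lambda>0$, Theorem 2(a) gives exponential growth from a generic initial direction, within its range of validity. We describe two ways to obtain $\Lambda>0$.

**Nonlinear dependence in the data.** Consider linear networks with $\beta=1$ and centered data, without assuming sign symmetry. Let $x_\parallel$ be the top $k$ principal coordinates and $x_\perp$ the rest. Suppose that the width-$k$ optimum is regular. Appendix A.3 shows that the growth rates there are
$$\text{AE: }\ \|\operatorname{Cov}(x_\perp)\|-\gamma,\qquad\text{VQ-VAE: }\ \big\|\operatorname{Cov}\big(\mathbb E[x_\perp\mid x_\parallel]\big)\big\|-\gamma.\tag{8}$$
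Thus a VQ-VAE grows a direction exponentially only to the extent that it can already predict that direction. Independent factors of variation produce no such growth. The frozen modes of [3] correspond to a vanishing conditional mean, as for Gaussian data.

**Changing the decoder gradient.** The matrix $\bar G$ enters (4) through the factor $q$ in the update of $B$. That factor can be changed while the forward pass stays quantized.

**Corollary 1.** *Replace $\langle rq^\top\rangle$ by $\langle rz^\top\rangle$ in (1). Then Theorems 1 and 2 hold with $\bar G$ replaced by $G$. The new growth rate is positive whenever $g^2>\gamma(\gamma+\beta\|V\|)$. If $\gamma=0$ or $\beta=0$, this is the AE's own condition $g>\gamma$.*

The proof is at the end of Appendix A.4.

## 5 Discussion and Limitations

Collapse occurs because the decoder is trained on codewords, and codewords do not carry the variation along directions that the assignment ignores. This mechanism needs neither Gaussian data nor linear networks. It does not need the commitment loss either. For $\beta=\gamma=0$ in the setting of Section 3.3, $H$ has Jordan blocks and unused encoder rows grow linearly in time. This agrees with the recovery at $\beta=0$ noted in [3]. Any positive weight decay removes that growth.

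**Scope and future work.** The results are asymptotic, and their exponents are not meant for practical batch sizes. They cover SGD with bounded data and one token per sample. We have not treated Adam or run experiments.

Condition (3) puts the codebook in the regime where respawn is always active. It then holds at most $(1+1/\kappa)n$ distinct vectors, which is what makes the bounds uniform in $K$. The matrix $H$ itself depends on neither $K$ nor $n$.

For nonlinear networks the results are local: we do not prove which saddle a cold start reaches. We also do not describe directions that the codebook partly resolves. For this reason we need (6) at $\tau=0$, and Corollary 1 establishes instability of the collapsed state but not full recovery.

## A Proofs for Sections 3 and 4

### A.1 What the codebook stores

We work under the hypotheses of Theorem 1. Put
$$\alpha=n^{-C_1},\qquad W=\Big\lceil\frac{2\log n}{\log(1/\lambda)}\Big\rceil,\qquad\Delta=n^{-1-5/a}.$$
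Then $\alpha_t\le\alpha$ and $W\alpha+\rho^2=o(\Delta^2)$. Let $\mathcal F_t$ be the history before the batch of step $t$ is drawn, and let $c_i(t)$ be the codewords used at that step.

The bound $\sum_iN_i\le n$ is preserved, so at most $n/\kappa$ codes are live. By (3), at least $n$ are dead. Hence for $t\ge1$ the codebook contains every latent of the previous batch, and it has at most $(1+1/\kappa)n$ distinct entries.

**Localization.** Let $T$ be the first step with $|w_t-w^\circ(s_t)|>C_2(\xi+\delta)$, where $C_2$ is chosen in A.2. From step $T$ on, hold $Y_\perp$ and the difference $w_t-w^\circ(s_t)$ fixed, but continue to sample and to update the codebook. We analyze this modified run.

For small $\xi_0$ and large $n$, it stays within $\min(1,\xi_1)$ of $w^\circ(s_t)$. Codewords are convex combinations of initial codewords and past latents. Every term in the update of $Y_\perp$ has a factor $Y_\perp$ or $q_\perp$. Gronwall's inequality, applied to the running maximum of $|Y_\perp|$, therefore gives the deterministic bounds
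$$\rho_t\le C\rho,\qquad|Y_\perp(t+1)-Y_\perp(t)|\le C\alpha\rho,\qquad|w_{t+1}-w_t|\le C\alpha.\tag{9}$$

**Memory.** For $t\ge W$, unrolling the codebook update gives a convex combination
$$c_i(t)=\omega_{i0}\,c_i(t-W)+\sum_l\omega_{il}z_l,$$
where $l$ ranges over the samples of steps $t-W,\dots,t-1$. If code $i$ was respawned in this window, then $\omega_{i0}=0$. Otherwise the factors in (2) telescope, and
$$\omega_{i0}=\lambda^WN_i(t-W)/N_i(t)\le\lambda^Wn/\kappa\le C/n.\tag{10}$$
Write $w'=w_{t-W}$ and $\theta'=\theta_{t-W}$. By (9) and (10),
$$c_{i\perp}(t)=A_\perp(t)\,\hat h_i+O(\rho/n),\qquad\hat h_i=\sum_l\omega_{il}\,h_{\theta'}(x_l).\tag{11}$$

Call two codewords *copies* if the latest respawn gave them the latent of the same sample.

**Lemma 1.** *Let $t>2W$. Given $\mathcal F_{t-2W}$, with probability at least $1-C/n$, the following hold at every step $t'\in[t-W,t]$.*

1. *The batch of step $t'-1$ is a $\delta$-net of $\mathcal X$. Hence $|z(x)-q(x)|\le C\delta$ for all $x\in\mathcal X$.*
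2. *Any two codewords that are not copies satisfy $|c_{i\parallel}-c_{i'\parallel}|\ge\Delta$.*
3. *For every such pair and every sample of step $t'$,*
$$\big||z_\parallel-c_{i\parallel}|^2-|z_\parallel-c_{i'\parallel}|^2\big|\ge\Delta^2.$$

*Proof.* A maximal $\delta/2$-separated subset of $\mathcal X$ has at most $C\delta^{-D}=C\sqrt n$ points. A batch misses the ball of radius $\delta/2$ around one of them with probability at most $C\sqrt n\,e^{-c\sqrt n}$. The codebook contains the previous batch, so this and (9) give (1).

For (2), say that a step has a *collision* if, after its update, one of the following pairs has used parts closer than $\Delta$:

- two latents of the batch;
- a latent of the batch and a live code;
- two live codes, at least one of which was selected at that step.

Fix a sample, with latent $z$, and condition on the past and on the other samples of its batch. At most $Cn$ indices can be selected by it. If it selects $i$ and that code ends up live, then $c_i'=v_i+\omega_iz$. Here $v_i$ and $\omega_i$ are fixed by the conditioning, and
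$$\frac{1-\lambda}{n}\le\omega_i\le\frac{1-\lambda}{\kappa}<1 .$$
Every other live code has the position it would have without this sample. These positions and the other latents form a fixed set of at most $Cn$ points.

A collision involving $z$ or its selected code means one of two things. Either $z$ or some $v_i+\omega_iz$ is close to a point of this fixed set, or some $v_i+\omega_iz$ is close to $z$. In both cases $z_\parallel$ lies in one of $Cn^2$ fixed balls of radius $Cn\Delta$. By (R1) and a union bound over samples, a step has a collision with probability at most $Cn^3(n\Delta)^a=Cn^{-2}$.

Suppose that steps $t-2W,\dots,t-1$ have no collision. Pairs involving a dead code are then separated unless they are copies. Each live code was selected within the last $W$ steps, because $\lambda^Wn<\kappa$. Given two live codes, consider the last step at which either was selected. Their counts have only decreased since then, so both have remained live and neither has moved. They were separated after that step, which proves (2).

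Given (2), a failure of (3) puts $z_\parallel$ within $\Delta/2$ of one of $Cn^2$ bisecting hyperplanes. These are fixed before the batch is drawn. By (R1), the total probability is at most $CWn^3\Delta^a\le C/n$. ∎

**Lemma 2.** *Let $t>2W$ and $w^\circ=w^\circ(s_t)$. Let $x$ be a sample of step $t$, and let $\hat h$ be the vector $\hat h_i$ of the code it selects. For every fixed measurable $f$ with $|f|\le C$,*
$$\mathbb E\big[f(x)\hat h^\top\mid\mathcal F_{t-2W}\big]=\mathbb E\big[f(x)\,\bar h_{w^\circ}(z_{w^\circ}(x))^\top\big]+O(\eta).$$

*Proof.* Start a *shadow* codebook in $\mathbb R^k$ at step $t-W$, with positions $c_{i\parallel}(t-W)$ and the true counts. Feed it the same samples through the frozen encoder, $\zeta_l=z_{w'}(x_l)$.

On the event of Lemma 1, the two runs make the same assignments through step $t$. We show this by induction. If they have agreed so far, they have the same counts, respawns and averaging weights. By (9), each squared distance from a sample to a codeword then differs between the runs by $O(W\alpha+\rho^2)=o(\Delta^2)$. By item (3), the order of these distances is preserved between non-copies. Copies tie in both runs, and the tie is broken by index in both.

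At a cost $O(1/n)$, we may therefore replace the weights in $\hat h$ by the weights $\tilde\omega_l$ of the shadow code selected by $x$. These are functions of $\mathcal F_{t-W}$, the latents $(\zeta_l)$, and $x$. Given this information, each $x_l$ has the law of the data conditioned on $z_{w'}=\zeta_l$. Hence
$$\mathbb E\Big[f(x)\sum_l\tilde\omega_l\,h_{\theta'}(x_l)^\top\,\Big|\,\mathcal F_{t-W}\Big]=\mathbb E\Big[f(x)\sum_l\tilde\omega_l\,\bar h_{w'}(\zeta_l)^\top\,\Big|\,\mathcal F_{t-W}\Big].$$

On the event of Lemma 1, each sample is within $C\delta$ of its selected code. A live update therefore moves a code by at most $C\delta$, while a respawn erases its history. So every sample with positive weight in a code lies within $CW\delta$ of that code. Consequently, $\tilde\omega_l>0$ implies
$$|\zeta_l-z_{w^\circ}(x)|\le C(\xi+W\delta).$$
The same bound holds for $|w'-w^\circ|$, and $\sum_l\tilde\omega_l=1-O(1/n)$. Condition (R2) completes the proof. ∎

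### A.2 Proof of Theorem 1

Let $D_t$ and $D_t^\perp$ be the update directions that (1) prescribes for $w$ and $Y_\perp$. Take $t>2W$.

If the previous batch is a $\delta$-net, then $D_t$ is within $O(\delta)$ of the negative minibatch gradient of $L_k$ at $w_t$. Therefore
$$\mathbb E[D_t+\nabla L_k(w_t)\mid\mathcal F_{t-2W}]=O(\delta).\tag{12}$$

Substituting (11) into (1) gives $D_t^\perp=\hat H_tY_\perp(t)+O(\rho/n)$, where
$$\hat H_t=\begin{pmatrix}-\beta\langle h(h-\hat h)^\top\rangle&\langle hr^\top\rangle\\ \langle r\hat h^\top\rangle&0\end{pmatrix}-\gamma I.\tag{13}$$
On the net event, $h$ and $r$ are within $O(\xi+\delta)$ of their values in the unquantized network $w^\circ(s_t)$. Apply Lemma 2 with these two functions as $f$. It gives $\mathbb E[\hat H_t\mid\mathcal F_{t-2W}]=H(w^\circ(s_t))+O(\eta)$. Since $Y_\perp(t)=Y_\perp(t-2W)+O(W\alpha\rho)$, we obtain
$$\mathbb E\big[\rho^{-1}\big(D_t^\perp-H(w^\circ(s_t))Y_\perp(t)\big)\mid\mathcal F_{t-2W}\big]=O(\eta).\tag{14}$$

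Let $E_t$ be the pair of bounded random variables inside (12) and (14). Along each residue class of $t$ modulo $2W+1$, the terms $\alpha_t(E_t-\mathbb E[E_t\mid\mathcal F_{t-2W}])$ are martingale differences. Apply Doob's inequality to each class. It shows that all partial sums over $2W<t<t_1$ have norm at most $1/n$, except with probability
$$CW^2n^2\sum_{t<t_1}\alpha_t^2\le n^3\sum_{t<t_1}\alpha_t^2 .$$
The steps $t\le2W$ contribute $O(W\alpha)$. On this event, for $t\le\min(T,t_1)$,
$$w_t=w_0-\sum_{t'<t}\alpha_{t'}\nabla L_k(w_{t'})+O(\delta),$$
$$Y_\perp(t)=Y_\perp(0)+\sum_{t'<t}\alpha_{t'}H(w^\circ(s_{t'}))Y_\perp(t')+O(\eta\rho).$$

By (R2), $H(w^\circ(s))$ is $a$-Hölder in $s$. The discretization errors are thus $O(\alpha)$ and $O(\alpha^a\rho)$, and Gronwall's inequality gives the two tracking bounds.

In particular, $|w_t-w^\circ(s_t)|\le C'(\xi+\delta)$ for $t\le\min(T,t_1)$. The constant $C'$ uses only bounds on the unit neighborhood of the reference trajectory, so it does not depend on $C_2$. Choosing $C_2>C'$ gives $T>t_1$, and the modified run is the true run. The thickness bounds follow from (9) and (11). ∎

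### A.3 Proof of Proposition 1 and of (8)

We drop the stars. Criticality gives $G^\top B=\gamma A^\top$ and $GA^\top=\gamma B$. Since $A\,\mathbb E[h\mid z]=z$, we also have $\bar GA^\top=\gamma B$ and $VA^\top=0$. Thus
$$H\begin{pmatrix}A^\top u\\ Bv\end{pmatrix}=\gamma\begin{pmatrix}A^\top(v-u)\\ B(u-v)\end{pmatrix}.$$
So $HY=0$, the space $S=\operatorname{range}A^\top\times\operatorname{range}B$ is invariant, and $H$ acts as $-2\gamma$ on $S/\operatorname{range}Y$.

The linear regression of $r$ on $z$ is $\gamma B\,\mathbb E[zz^\top]^{-1}z$, where the inverse exists by (R1). It is annihilated by $\Pi_B$. As $\tilde r$ is orthogonal to linear functions of $z$, it follows that $\Pi_B\bar G=\Pi_B\mathbb E[\tilde r\tilde h^\top]$. On the quotient by $S$, the map $H+\gamma I$ is therefore
$$\begin{pmatrix}-\beta V&G_\perp^\top\\ E_\perp&0\end{pmatrix},\qquad G_\perp=\Pi_BG\Pi_A,\quad E_\perp=\Pi_B\mathbb E[\tilde r\tilde h^\top]\Pi_A.\tag{15}$$

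Let $(u,v)$ be an eigenvector whose eigenvalue $\mu$ has positive real part. Then $\mu v=E_\perp u$, so we may normalize $|u|=1$. Eliminating $v$ gives
$$\mu(\mu+\beta u^*Vu)=u^*G_\perp^\top E_\perp u.$$
Since $u^*Vu\ge0$, the left side has modulus at least $|\mu|^2$. Hence $|\mu|^2\le g\,e_he_r$, which proves (5).

The second variation of $L_m$ along an unused column $(u,v)$ is $-2v^\top Gu+\gamma(|u|^2+|v|^2)$. The top singular vectors of $G_\perp$ give the Rayleigh quotient $\gamma-g$.

In the setting of (8), $G_\perp=\operatorname{Cov}(x_\perp)$, $E_\perp=\operatorname{Cov}(\mathbb E[x_\perp\mid x_\parallel])$ and $V=G_\perp-E_\perp$. For $\beta=1$, the matrix (15) acts as $E_\perp$ on the invariant subspace $u=v$, and as $-G_\perp$ on the quotient coordinate $u-v$. Its largest eigenvalue is therefore $\|E_\perp\|$. The corresponding eigenvalue for the AE is $\|G_\perp\|$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

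Cut the run into blocks at the first steps with $s_t\ge j$, for $j=0,1,\dots$. Each block lasts time $1+O(\alpha)$, and this discrepancy is absorbed in the errors below. Apply Theorem 1 conditionally on each block, with $w^\circ\equiv w^*$, for as long as its hypotheses hold. The total failure probability is at most $n^3\sum_t\alpha_t^2\le1/n$. It suffices to prove the bounds at the starts of blocks, since Theorem 1 controls the steps between them.

In this subsection, $U_j$, $\rho_j$ and $\xi_j$ denote $Y_\perp$, the thickness and $|w-w^*|$ at the start of block $j$.

**Part (a).** The Hessian is positive semidefinite, so the derivative of $\Phi_1$ at $w^*$ has norm at most one. Hence
$$\xi_{j+1}\le\xi_j+C\xi_j^2+C\delta .$$
Put $b'=\min(b,1/(3D))$. Induction gives $\xi_j\le2(j+1)n^{-b'}\le n^{-b'/2}$ for $j\le n^{b'/3}$. In this range we may use a common $\eta\le n^{-c'}$, with $c'>0$. Theorem 1 then gives
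$$U_{j+1}=e^HU_j+O(\eta\rho_j),\qquad\rho_{j+1}\le C|U_j|+C\eta\rho_j.\tag{16}$$

The eigenvalues of $H$ are zero and those of the quotient, so $\|e^{sH}\|\le C(1+s)^{\bar p}e^{\Lambda_+s}$. Set $M_j=\max_{i\le j}e^{-\Lambda_+i}\rho_i$. Summing (16) yields
$$e^{-\Lambda_+j}|U_j-e^{jH}U_0|\le C\eta(1+j)^{\bar p+1}M_j,$$
$$M_{j+1}\le C(1+j)^{\bar p}\rho+C\eta(1+j)^{\bar p+1}M_j .$$
Choose $c<\min\{b'/3,\ 1/\bar p,\ c'/(2\bar p+2)\}$. For $j\le n^c$, the last coefficient is below $1/2$. Therefore $M_j\le C(1+j)^{\bar p}\rho$, and the right side of the first display is $o(n^{-c})\rho$. Finally, $\rho_j\le n^{-C_1}$ throughout the stated range. The hypotheses of Theorem 1 thus persist by induction.

**Realignment.** Let $\Pi$ project orthogonally onto the complement of $\operatorname{range}Y^*$. At the end of a block, put $\Omega=(Y^*)^+Y_\perp$ and rotate the latent space by
$$Y\mapsto Y\exp\begin{pmatrix}0&-\Omega\\ \Omega^\top&0\end{pmatrix}.$$
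The new unused block is
$$Y_\perp-Y_\parallel\Omega+O(\rho_j^2)=\Pi Y_\perp+O(\eta\rho_j).$$
The used block changes by $O(\rho_j^2)$, and each codeword changes by $O(|Y_\perp|)$. With this realignment, (16) becomes
$$U_{j+1}=\Pi\Psi U_j+O(\eta\rho_j),\qquad\rho_{j+1}\le C|U_j|+C\eta\rho_j,\tag{17}$$
where $\Psi=e^H$ is the propagator of the block.

We use the following consequence. Suppose that $\Pi\Psi$ has operator norm at most $\vartheta$ for a fixed norm $\|\cdot\|_*$. Then for every $\vartheta'>\vartheta$ and all sufficiently small $\eta$,
$$\rho_j\le C\,\vartheta'^{\,j}\rho_0.\tag{18}$$
Indeed, (17) gives, for $\chi\in(0,1)$,
$$\|U_{j+1}\|_*+\chi\rho_{j+1}\le(\vartheta+C\chi)\|U_j\|_*+C\eta\rho_j.$$
The right side is at most $\vartheta'(\|U_j\|_*+\chi\rho_j)$ if first $\chi$ and then $\eta$ is small.

**Part (b).** After each realignment, also rotate the used coordinates so that $w^*$ is the point of its orbit nearest to $w$. This changes neither $U_j$ nor $\rho_j$. Now $w-w^*$ is normal to the orbit, and the Hessian is positive definite on that normal space. Thus $\xi_{j+1}\le(1-c)\xi_j+C\delta$, and $\xi_j\le n^{-b}+C\delta$ for all $j$.

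The matrix $\Pi e^H$ has spectral radius $e^\Lambda$. It therefore has norm at most $e^{3\Lambda/4}$ in a suitable norm. By (18), $\rho_j\le C\rho e^{\Lambda j/2}$. The hypotheses of Theorem 1 hold on every block, which proves (b). ∎

**Corollary 1.** The modification changes $D_t$ by $O(\delta)$ on the net event. It replaces the lower left block of (13) by $\langle rh^\top\rangle$. The rest of the proofs is unchanged, including $HY^*=0$.

The new $H$ is symmetric. Let $u,v$ be the top right and left singular vectors of $G_\perp$. The compression of $H$ to the span of $(u,0)$ and $(0,v)$ has determinant $\gamma(\gamma+\beta u^\top Vu)-g^2<0$. So $H$ has a positive eigenvalue. ∎

### A.5 The linear model satisfies the hypotheses

The lower bound on the mass of balls holds with $D=d$.

**Regularity.** Let $A=(U,0)$, where $U$ is a $k\times k$ diagonal matrix with diagonal entries in a compact subset of $(0,\infty)$. We check regularity with $a=1/2$, uniformly in $U$. Condition (R1) holds because the density and its support are bounded.

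For (R2), the case $k=d$ is immediate. Otherwise let $\|\cdot\|_{\mathcal X}$ be the norm with unit ball $\mathcal X$. Outside an event of probability $O(\sqrt\xi)$, we have $\|(x_\parallel,0)\|_{\mathcal X}\le1-\sqrt\xi$. Fix such an $x_\parallel$, and let $\mathcal S=\{y:(x_\parallel,y)\in\mathcal X\}$.

A fiber of the perturbed encoder in (R2) consists of points $(x_\parallel+O(\xi),y)$, with the perturbation affine in $y$. By convexity of the norm along segments from $(x_\parallel,0)$, its set of admissible $y$ lies between $(1-C\sqrt\xi)\mathcal S$ and $(1+C\sqrt\xi)\mathcal S$. The density is Lipschitz and bounded below. The two conditional laws of $y$ thus differ by $O(\sqrt\xi)$ in total variation, which proves (R2).

**The critical point.** Take $U^2=\operatorname{diag}(1-\gamma/\sigma_j^2)_{j\le k}$ and $B=A^\top$. Then $G=\operatorname{diag}(\gamma,\dots,\gamma,\sigma_{k+1}^2,\dots,\sigma_d^2)$, and this point $w^*$ is critical. Its unquantized error is the main term of (7). Sign symmetry gives $e_h=0$, so $\Lambda\le-\gamma$.

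The second variation is
$$|(\dot BA+B\dot A)\Sigma^{1/2}|^2-2\operatorname{tr}(G\dot B\dot A)+\gamma(|\dot A|^2+|\dot B|^2).$$
It splits into independent parts. For $i\le k<j$, the pair $(u,v)=(\dot A_{ij},\dot B_{ji})$ contributes at least $\sigma_j^2u^2-2\sigma_j^2uv+\sigma_i^2v^2$, which is positive definite. The leading $k\times k$ blocks $X$ of $\dot A$ and $X'$ of $\dot B$ contribute
$$|(X'U+UX)\Sigma_\parallel^{1/2}|^2+\gamma|X-X'^\top|^2 .$$
The Hessian is therefore positive semidefinite. For $\gamma>0$, the last expression vanishes only if $X'=X^\top$ and $XU^{-1}$ is antisymmetric. These are exactly the infinitesimal rotations.

### A.6 Proof of Theorem 3

We have $\sum_t\alpha_t^2\le4\varepsilon$, so (3) holds for small $\nu$. The number of steps up to time $1/\varepsilon$ is polynomial in $1/\varepsilon$. By the net estimate and Hoeffding's inequality, with probability tending to one, every batch up to that time is a $\delta$-net and satisfies $\langle xx^\top\rangle=\Sigma+O(\delta)$.

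It suffices to reach the hypotheses of Theorem 2 at the point $w^*$ of A.5, within time $O(\log(1/\varepsilon))$. Part (a) and the net property then give (7) and the singular values. For $\gamma>0$, part (b) applies at all later steps. All reconstructions then lie within $O(\varepsilon^c)$ of a $k$-dimensional subspace, which gives the lower bound on the error.

Below, the exponents in bounds of the form $\varepsilon^c$ do not depend on small $\nu$. Such bounds are therefore smaller than any required power of $1/n$.

Measure time from the start of the warm-up. The AE solution $Y^\circ(s)$ has $A=B=\operatorname{diag}(u_j(s))$, where $\dot u_j=(\mu_j-\sigma_j^2u_j^2)u_j$. As in [11],
$$u_j(s)^{-2}=\frac{\sigma_j^2}{\mu_j}+\Big(\varepsilon^{-2}-\frac{\sigma_j^2}{\mu_j}\Big)e^{-2\mu_js}.\tag{19}$$
In particular, $u_j$ increases, is at most one, and is comparable to $\min(1,\varepsilon e^{\mu_js})$.

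**Long warm-up: $\tau\mu_1>1$.** By (19), at the switch the first $k$ modes are within $O(\varepsilon^c)$ of their limits, and the others are $O(\varepsilon^c)$. The codebook is fresh, so the thickness is $O(\varepsilon^c)$. Theorem 2 applies at once.

**The top mode when $\tau\mu_1<1$.** Now $k=1$. Define $s_*$ by $\varepsilon e^{\mu_1s_*}=\delta^{-1/2}$. Then $u_1(s_*)$ is within $O(\delta)$ of its limit. For $j\ge2$ we have $u_j\le\varepsilon^c$ up to time $s_*$.

While $Y$ is bounded, the net property gives by induction that $|z-q|\le C\delta|Y_t|$ and $|Y_{t+1}-Y_t|\le C\alpha_t|Y_t|$. Therefore
$$Y_{t+1}=Y_t-\alpha_t\nabla L_d(Y_t)+O(\alpha_t\delta|Y_t|).$$
The Hessian of $L_d$ is bounded below by $\gamma-\|(I-BA)\Sigma\|$. Within distance $\delta^{1/4}$ of $Y^\circ(s)$, this is at least $-\mu_1-C\delta^{1/4}$. In that neighborhood, the error $\mathcal E_t=|Y_t-Y^\circ(s_t)|$ obeys
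$$\mathcal E_{t+1}\le\big(1+\alpha_t(\mu_1+C\delta^{1/4})\big)\mathcal E_t+C\alpha_t\delta\,\varepsilon e^{\mu_1s_t}.$$
We have $\delta^{1/4}s_*\to0$, and $\varepsilon e^{\mu_1s}\le C\delta^{-1/2}u_1(s)$ for $s\le s_*+1$. Hence, for $s_t\le s_*+1$,
$$|Y_t-Y^\circ(s_t)|\le C\delta s_*\varepsilon e^{\mu_1s_t}\le\delta^{1/3}u_1(s_t).\tag{20}$$
This also shows that the run stays in the neighborhood used.

Put $f_\pm=(e_1,\pm e_1)/\sqrt2$ and $\Pi=I-f_+f_+^\top$. Whenever $u_2\le\delta u_1$, estimate (20) puts $Y$ within $O(\delta^{1/3}u_1)$ of $\sqrt2u_1f_+e_1^\top$. In any latent frame of thickness at most $\delta u_1$, the used column is then, up to sign,
$$\sqrt2u_1\big(f_++O(\delta^{1/3})\big).\tag{21}$$
It remains to find a frame of thickness $O(\varepsilon^c)$ at time $s_*$. Theorem 2 then applies with $b=1/(8d)$.

**Short warm-up: $0<\tau\mu_1<1$.** Here $u_2/u_1\le\varepsilon^c$ throughout $[T_{\rm wu},s_*]$. The thickness at the switch is $O(\varepsilon^cu_1)$.

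On each unit block, divide $Y$ and the codewords by the value $u$ of $u_1$ at the start of the block. The result is the same algorithm with loss $-x^\top y+u^2|y|^2/2$. By (20) and the monotonicity of $u_1$, the rescaled codewords are bounded. Theorem 1 applies along $A=B^\top=(u_1(s)/u)e_1^\top$, with constants uniform in $u\in(0,1]$. By (21), we may take $\xi=C\delta^{1/3}$.

Along this trajectory, $H$ preserves the lines through $f_+$ and $f_-$, and the space $e_1^\perp\times e_1^\perp$. Its eigenvalue on $f_-$ is $-(1-u_1^2)\sigma_1^2-\gamma\le0$. On $e_1^\perp\times e_1^\perp$ it is the constant matrix
$$\begin{pmatrix}-\beta\Sigma_\perp&\Sigma_\perp\\0&0\end{pmatrix}-\gamma I,$$
whose eigenvalues are nonpositive. So there is a single norm in which every block's $\Pi\Psi$ has norm at most $e^{\mu_1/4}$.

Realign after each block as in A.4, with the reference column in place of $Y^*$. The recursion (17) is homogeneous, so it also holds in the unscaled variables. By (18), the thickness at time $s$ is at most
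$$C\varepsilon^cu_1(T_{\rm wu})\,e^{\mu_1(s-T_{\rm wu})/2}\le C\varepsilon^c\delta^{-1/2}u_1(s).$$
For small $\nu$, this keeps the rescaled thickness below $n^{-C_1}$, so the induction over blocks continues. It also gives the required bound at $s_*$.

**Cold start: $\tau=0$.** Every codeword is a convex combination of past latents. As in (10), the weight of latents more than $j$ steps old is at most $\lambda^jn/\kappa$. Their mean age is thus $O(\log n)$. Since $\mathcal X$ is convex and $\alpha_t\le\varepsilon$,
$$c_i=A\hat x_i+O(\varepsilon\log n)\qquad\text{for some }\hat x_i\in\mathcal X.\tag{22}$$
More precisely, the error is $O(u_1\varepsilon\log n)$, because all earlier values of $|Y|$ are $O(u_1)$. Consequently,
$$Y_{t+1}=(I+\alpha_t\hat H_t)Y_t+O(\alpha_t\varepsilon\log n),$$
where $\hat H_t$ is (13) with $\hat h=\hat x$, the vector of the selected code.

Let $y_t$ be the first column of $Y_t$. Define
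$$Q_t=I-\frac{y_tf_+^\top}{f_+^\top y_t},\qquad Z_t=Q_tY_t .$$
By (20), $Q_t=\Pi+O(\delta^{1/3})$, and $Y_t-Z_t$ is $y_t$ times a bounded row vector. Using $Q_{t+1}y_{t+1}=0$ and $Q_{t+1}Z_t=Z_t$, we get
$$Z_{t+1}=Z_t+\alpha_t\big(\Pi\hat H_t+O(\delta^{1/3})\big)Z_t+O(\alpha_t\varepsilon\log n).\tag{23}$$

The first row of $A$ is $u_1(e_1^\top+O(\delta^{1/3}))$, and $|A(x-\hat x)|\le C\delta u_1$. Hence $\hat x_1=x_1+O(\delta^{1/3})$. Also,
$$r=\big((1-u_1^2)x_1,\ x_\perp\big)+O(\delta^{1/3}).$$
Up to $O(\delta^{1/3})$, the map $\Pi\hat H_t$ on $f_+^\perp$ is therefore block triangular. It has the eigenvector $f_-$, with a nonpositive eigenvalue. Its diagonal block on $e_1^\perp\times e_1^\perp$ is
$$\begin{pmatrix}\beta(F-\Sigma_\perp)&\Sigma_\perp\\F&0\end{pmatrix}-\gamma I,\qquad F=\langle x_\perp\hat x_\perp^\top\rangle .$$

By Cauchy–Schwarz, $\|F\|\le\sigma_2R+O(\delta)$. Since $\sigma_2\le R$, the quadratic form of this block on unit vectors is at most $(1+\beta)\sigma_2R-\gamma+O(\delta)$. By (6), this is below $\mu_1$ by a fixed margin.

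The off-diagonal block is bounded. Giving the $f_-$ coordinate a small fixed weight in the Euclidean norm makes its contribution smaller than that margin. In this norm, (23) gives, for some fixed $\mu'\in(0,\mu_1)$,
$$\|Z_{t+1}\|_*\le(1+\alpha_t\mu')\|Z_t\|_*+C\alpha_t\varepsilon\log n .$$
At time $s_*$ it follows that
$$|Z|\le C\varepsilon e^{\mu's_*}\log n\le C\varepsilon^{1-\mu'/\mu_1}\delta^{-1/2}\log n\le\varepsilon^c.$$
Thus $Y$ is within $\varepsilon^c$ of a matrix of rank one. After a rotation, $|Y_\perp|\le\varepsilon^c$, and (22) gives thickness $O(\varepsilon^c)$. This completes the proof. ∎
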